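# On the approximability of retail portfolio maximization problems with inter-item constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Retail prices are linked across periods by inventory and across products by inter-item constraints. With piecewise linear demand, the resulting revenue maximization problem has an abs-quadratic form, and its objective is convex for concave demand. We ask how much of the optimal revenue can be secured in polynomial time when both links are present. Two periods can be solved exactly, whereas three are strongly NP-hard even with a convex objective. Our main result concerns time-invariant demands and price bounds, without a clearance requirement. If the stock suffices for the deepest discounts in the last $k$ periods, then a fraction $k/(k+1)-\varepsilon$ of the optimum is attainable for any number of products, and $k/(k+1)+\varepsilon$ is NP-hard. The hardness holds for two-piece demands of the min type alone and of the max type alone. The case $k=1$ is no restriction, so the threshold without a stock assumption is $1/2$. For time-varying demand over $T\ge3$ periods, again without clearance, we attain $2/T$. Any larger constant would improve on the factor two for Vertex Cover.

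**Keywords** Retail · Pricing · Inter-item constraints · Submodularity · Approximation threshold

## 1 Introduction and survey

A retailer rarely sets one price in isolation. A premium brand should cost more than the store brand, and a large pack more than a small one. A discount on one product may therefore force discounts on others, whose stock is then missing in later weeks.

Kannan et al. (2025) model this situation with continuous prices and piecewise linear demand. They show that the objective is convex when demand is a minimum of affine functions, and they develop the active signature method QCASM. Their computations leave out the inter-item constraints, with the expectation that these can be restored without harming tractability. This raises the question studied here: *what do the inter-item constraints cost?* It turns out that the cost can be determined exactly, and that it is governed by the depth of the stock.

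**Pricing with inventory** Gallego and van Ryzin (1997) use quantities as variables, which makes inventory constraints linear. Inter-item constraints are linear in prices, and in general they lose convexity under this substitution. Manchiraju et al. (2022) bound optimality gaps for resource-constrained pricing with discrete price sets. Shao et al. (2025) treat price constraints under logit demand. General estimates of Shapley–Folkman type (Aubin and Ekeland 1976) lose about one period per inventory constraint. They say little when there are more products than periods.

**Pricing with order constraints** Price ladders appear in Rusmevichientong et al. (2006). Promotion planning under business rules is studied by Cohen et al. (2021) and He and Tawarmalani (2024). Submodularity has been used for single-period pricing by Ito and Fujimaki (2016), and for nonconvex objectives under order constraints by Bach (2018). Hardness results such as those of Briest and Krysta (2006) rest on consumers who choose among products, whereas each demand below depends on one price only. We know of no earlier complexity classification or approximation threshold for the model considered here.

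**Contributions:** All demands are nonnegative, nonincreasing and piecewise linear. The approximation results concern the model without a clearance constraint.

- **Approximation threshold:** For time-invariant demands and bounds and stock depth $k$, the threshold is $k/(k+1)$ unless P = NP (Theorems 3.5 and 4.1). With $K$ types of periods, such as regular, promotion and markdown weeks, the algorithm attains $k/(k+K)-\varepsilon$.
- **Exact solution:** Two periods are solvable in polynomial time (Theorem 3.2). Every fixed horizon $T\ge3$ is strongly NP-hard, even with time-invariant data and a convex objective (Theorem 4.2).
- **Time-varying demand:** The ratio $2/T$ is attainable. For $T\ge 3$ it is optimal unless Vertex Cover can be approximated within a constant below two (Theorems 3.2 and 4.3).

Section 2 states the model, Sect. 3 develops the algorithms, Sect. 4 proves the matching lower bounds, and Sect. 5 concludes.

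## 2 Problem formulation

There are products $i=1,\dots,n$ and periods $t=1,\dots,T$. Let $C_i^t$ be the initial stock of product $i$ plus its replenishments up to period $t$. We consider

$$
\begin{aligned}
\max_p\quad & R(p)=\sum_{t}\sum_i p_i^t\,d_i^t(p_i^t)\\
\text{subject to}\quad & \sum_{s\le t}d_i^s(p_i^s)\le C_i^t &&\forall i,t &&\text{Inventory constraints}\\
& p_i^t-p_j^t\ge\kappa_{ij} &&\forall (i,j)\in\mathcal N,\ \forall t &&\text{Inter-item constraints}\\
& \underline p_i^t\le p_i^t\le\bar p_i^t &&\forall i,t &&\text{Price bounds.}
\end{aligned}\tag{1}
$$

The price bounds are nonnegative. Each $d_i^t$ is continuous, nonnegative, nonincreasing and piecewise linear on its price interval. All data are rational and are listed period by period and piece by piece. As in Kannan et al. (2025), all demand must be served.

Problem (1) is their model with given replenishments and without a cost term. Their simplified model also has a final-inventory or *clearance* constraint

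$$\sum_t d_i^t(p_i^t)\ge\underline C_i\qquad\forall i,\tag{2}$$

which we include only where stated. We call $p=(p^1,\dots,p^T)$ a *plan* and write OPT for the optimal value. An *$\alpha$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns a feasible plan with revenue at least $\alpha\,\mathrm{OPT}$.

### 2.1 Demand types

The lower bounds use the two simplest nonsmooth demands of Kannan et al. (2025):

$$\text{min type: } d(p)=\min(a-bp,\tilde d),\qquad \text{max type: } d(p)=\max(a-bp,0),$$

with $a,b,\tilde d\ge0$. For the max type, the feasible set is convex but $-R$ need not be. For the min type, $-R$ is convex, which is what we mean by a *convex objective*. If in addition $\mathcal N=\emptyset$, then passing to quantities gives a convex program. One inter-item constraint changes this picture.

**Example 2.1** Take two products, two periods, prices in $[1,2]$ and the constraint $p_1\ge p_2$. Let $d_1(p)=20-10p$ with ample stock, and let $d_2(p)=\min(8-4p,1)$ with stock $1$.

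On the region $p_2^1,p_2^2\ge7/4$, the problem is a strictly concave quadratic program that is symmetric in the periods. Its maximizer is therefore constant in time. All four prices equal $15/8$, and the revenue is $105/16$. This plan is a strict local maximizer of (1). However, the plan $p^1=(2,2)$, $p^2=(1,1)$ earns $11$. A convex objective thus does not make local solutions global.

### 2.2 Period types and stock depth

Let $P^t$ be the polytope of price vectors that satisfy the bounds and the inter-item constraints of period $t$. It is closed under componentwise maxima and minima. If it is nonempty, it has a least and a greatest element, and both can be found by linear programming. We replace $\underline p^t$ and $\bar p^t$ by these elements. The *base plan* $\bar p$ then minimizes all demands simultaneously, so (1) is feasible exactly when $\bar p$ is.

**Definition 2.2** (period types) An instance has *$K$ types* if its periods are partitioned into $K$ classes within which the demands and price bounds agree. It is *stationary* if $K=1$. The replenishments are arbitrary in either case.

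**Definition 2.3** (stock depth) Let $k\ge1$ be an integer. An instance has *stock depth $k$* if each type has at least $k$ periods and, for each type, the following plan is feasible: charge $\underline p^t$ in the last $k$ periods of that type and $\bar p^t$ in all other periods.

By monotonicity, any vector of $P^t$ may then replace $\underline p^t$ in these $k$ periods.

**Lemma 2.4** *A feasible instance can be given stock depth $1$ in polynomial time, without changing its feasible plans or its types.*

*Proof* Let $c_i^s\ge0$ be the slack of the inventory constraint $(i,s)$ under the base plan. Consider a type with last period $t^*$. In each period $t$ of this type, every feasible plan satisfies

$$d_i^t(p_i^t)-d_i^t(\bar p_i^t)\le\min_{s\ge t^*}c_i^s.$$

This is a lower bound on $p_i^t$, and it is the same throughout the type. Add it to the price bounds and recompute the least elements. Any admissible prices in period $t^*$, combined with base prices elsewhere, now form a feasible plan. $\square$

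## 3 Optimization approach

We first solve one and two periods exactly. The one-period solver then serves as an oracle for a linear relaxation, whose solution is rounded by sorting.

### 3.1 Notation and the two-period problem

A function $f$ on a lattice is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. A *ring family* is a family of subsets of a finite set that is closed under union and intersection. It is described by its least member, its greatest member, and the pairs $(e,e')$ such that every member containing $e$ contains $e'$. We use three known facts.

- **(F1)** Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. 1980).
- **(F2)** A rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time over a ring family described as above (Grötschel et al. 1988, Chap. 10).
- **(F3)** Consider a feasible and bounded linear program with polynomially many rows, whose columns have polynomial encoding length. If the dual constraints can be separated in polynomial time, then an optimal solution of polynomial support can be found in polynomial time (Grötschel et al. 1988, Chap. 6).

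The next lemma searches over choices of linear pieces, which correspond to the signature domains of QCASM. Its tools are known. Partial minimization preserves submodularity (Topkis 1978), and Han et al. (2022) use this to handle the discrete part of mixed-integer convex problems. Monotone two-variable constraints define lattices (cf. Hochbaum and Naor 1994). The point here is that the inventory constraints become monotone once the price order of the second period is reversed.

**Lemma 3.1** *Let $T\le2$, and let $\varphi_i^t$ be continuous piecewise quadratic functions with concave pieces, given explicitly by rational data. In polynomial time, one can decide feasibility of (1) and maximize $\varphi(p)=\sum_{i,t}\varphi_i^t(p_i^t)$ over its feasible set. This remains true if (2) is added or inventory constraints are removed.*

*Proof* Order plans by $p\preceq p'$ if $p^1\le p'^1$ and $p^2\ge p'^2$. Apart from the bounds, every constraint has the form $\alpha(y)-\beta(y')\le c$. Here $y,y'$ are coordinates of $p$, and $\alpha,\beta$ are nondecreasing with respect to $\preceq$, possibly constant. For inter-item constraints, use the prices in period 1 and their negatives in period 2. For inventory and clearance constraints, use $-d_i^1$ and $d_i^2$.

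The function $(a,b)\mapsto\max(a-b-c,0)$ is submodular, because it is a convex function of $a-b$. Hence the sum $v(p)$ of all constraint violations is submodular. In particular, the feasible set $\{v=0\}$ is a sublattice.

Split each price interval at the breakpoints of $d_i^t$ and $\varphi_i^t$, and number the closed subintervals in the direction of $\preceq$. A choice $\sigma=(\sigma_i^t)$ of subintervals defines a box $X_\sigma$. If $p\in X_\sigma$ and $p'\in X_{\sigma'}$, then

$$p\vee p'\in X_{\sigma\vee\sigma'},\qquad p\wedge p'\in X_{\sigma\wedge\sigma'}.\tag{3}$$

Thus $v^*(\sigma)=\min_{X_\sigma}v$ is submodular. It is the value of a linear program. Identify $\sigma$ with the set $\{(i,t,r):2\le r\le\sigma_i^t\}$. By (F2), we can decide whether the ring family $\mathcal D=\{\sigma:v^*(\sigma)=0\}$ is empty. Minimizing $v^*$ with at most one element forced in and at most one forced out yields the description of $\mathcal D$.

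For $\sigma\in\mathcal D$, let $V(\sigma)$ be the maximum of $\varphi$ over the feasible plans in $X_\sigma$. It is computable by (F1). Separability gives $\varphi(p\vee p')+\varphi(p\wedge p')=\varphi(p)+\varphi(p')$, so $-V$ is submodular on $\mathcal D$ by (3). One more application of (F2) completes the proof. $\square$

**Theorem 3.2** *For $T\le2$, problem (1) is solvable exactly in polynomial time, with or without (2). For $T\ge3$, problem (1) has a $2/T$-approximation.*

*Proof* Since $d_i^t$ is nonincreasing, the pieces of $p\,d_i^t(p)$ are concave. Lemma 3.1 gives the first claim.

For the second, take each pair of periods, fix base prices in all others, and solve the remaining two-period instance. Some pair carries at least $2/T$ of the revenue of an optimal plan. Raising that plan to base prices outside this pair keeps it feasible, and all revenues are nonnegative. $\square$

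### 3.2 Description of the algorithm

Now let the instance have $K$ types and stock depth $k$, and fix $\varepsilon\in(0,1)$.

**Solving a relaxation** Divide each piece of each demand into $M=\lceil\sqrt{nT/\varepsilon}\,\rceil$ equal intervals. Let $r_i^t\ge0$ be the linear interpolant of $p\,d_i^t(p)$ on this grid, and put $r^t(p)=\sum_i r_i^t(p_i)$. The grid cuts $P^t$ into cells. Let $\Pi^t$ be the set of all their vertices, and consider

$$
\begin{aligned}
F=\max_{\mu\ge0}\quad&\sum_t\sum_{p\in\Pi^t}\mu^t_p\,r^t(p)\\
\text{subject to}\quad&\sum_{s\le t}\sum_{p\in\Pi^s}\mu_p^s\,d_i^s(p_i)\le C_i^t\quad\forall i,t,\qquad \sum_{p\in\Pi^t}\mu_p^t=1\quad\forall t.
\end{aligned}\tag{4}
$$

**Lemma 3.3** *We have $F\ge(1-\varepsilon)\mathrm{OPT}$. An optimal solution of (4) can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof* Every price $y\in[\underline p_i^t,\bar p_i^t]$ is the $i$th coordinate of a vector in $P^t$. This vector can be charged in the last period of its type, so $y\,d_i^t(y)\le\mathrm{OPT}$.

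On a piece of length $\Delta$ and slope $-b$, the revenue is a concave quadratic that is nonnegative at both ends. Its midpoint value is therefore at least $b\Delta^2/4$. The interpolation error is at most $b\Delta^2/(4M^2)$. Hence

$$0\le y\,d_i^t(y)-r_i^t(y)\le\mathrm{OPT}/M^2.\tag{5}$$

Write each price vector of an optimal plan as a convex combination of the vertices of its cell. Both $d_i^t$ and $r^t$ are affine on that cell. We obtain a feasible point of (4) with value at least $(1-nT/M^2)\mathrm{OPT}$.

The dual of (4) has variables $\lambda_i^t\ge0$ and $\xi^t$, and constraints

$$\xi^t\ge\sum_i\Big(r_i^t(p_i)-d_i^t(p_i)\sum_{s\ge t}\lambda_i^s\Big)\qquad\forall t,\ \forall p\in\Pi^t.$$

Lemma 3.1 maximizes the right-hand side over $P^t$. A linear program on a cell containing the maximizer then yields a maximizer in $\Pi^t$. All vertices have polynomial encoding length, so (F3) applies. $\square$

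**Sorting the prices** Fix a type with periods $t_1<\dots<t_m$, and write $P,d_i,r$ for its data. Regard $\mu=\mu^{t_1}+\dots+\mu^{t_m}$ as a measure of mass $m$ on $P$. We sort the prices of each product separately by setting

$$q_i(s)=\max\{y:\mu\{p:p_i\ge y\}\ge s\},\qquad 0<s\le m.\tag{6}$$

Then $q_i$ is a nonincreasing step function. Its distribution under Lebesgue measure is that of $p_i$ under $\mu$.

**Lemma 3.4** *For every $s\in(0,m]$ we have $q(s)\in P$. Moreover, for all $i$ and all $j=1,\dots,m$,*

$$\int_0^m r(q(s))\,ds=\int r\,d\mu,\qquad \int_0^j d_i(q_i(s))\,ds\le\sum_{h\le j}\int d_i(p_i)\,d\mu^{t_h}.\tag{7}$$

*Proof* The price bounds clearly hold. For $(i,i')\in\mathcal N$,

$$\mu\{p_i\ge q_{i'}(s)+\kappa_{ii'}\}\ge\mu\{p_{i'}\ge q_{i'}(s)\}\ge s,$$

so $q_i(s)\ge q_{i'}(s)+\kappa_{ii'}$. The equality in (7) holds because $r$ is separable.

Finally, $d_i\circ q_i$ is nondecreasing. Its integral over $(0,j]$ is therefore the least integral of $d_i(p_i)$ against a measure of mass $j$ dominated by $\mu$. One such measure is $\mu^{t_1}+\dots+\mu^{t_j}$. $\square$

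**The overall algorithm** We sample the sorted path with a delay of one period. This protects every inventory constraint but discards the deepest discounts. A second kind of plan uses only those discounts. Sorting and shifting goes back to Fernandez de la Vega and Lueker (1981) and Shmoys and Tardos (1993). Rounding with a common threshold is as in Bertsimas et al. (1999).

> **Algorithm 1** Sort and shift
>
> 1. Solve (4), and compute the path (6) for each type.
> 2. For $\theta\in(0,1]$, define a plan $S(\theta)$. Within each type, it charges base prices in period $t_1$ and $q(j-2+\theta)$ in period $t_j$ for $j\ge2$.
> 3. For each type $\tau$, define a plan $E_\tau(\theta)$. It charges that type's vector $q(m-1+\theta)$ in the last $k$ periods of the type, and base prices in all other periods.
> 4. Return the plan with the largest revenue among all $S(\theta)$ and $E_\tau(\theta)$.

**Theorem 3.5** *Let (1) have $K$ types and stock depth $k$. In time polynomial in the input size and $1/\varepsilon$, Algorithm 1 returns a feasible plan whose revenue $A$ satisfies*

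$$A\ge(1-\varepsilon)\frac{k}{k+K}\,\mathrm{OPT}\qquad\text{and}\qquad A\ge(1-\varepsilon)\mathrm{OPT}-K R_{\max},$$

*where $R_{\max}$ is the largest revenue of an admissible price vector in a single period.*

*Proof* The paths have polynomially many jumps. Steps 2 and 3 therefore produce polynomially many distinct plans, and these can be enumerated.

The plans $E_\tau(\theta)$ are feasible by Lemma 3.4 and Definition 2.3. In $S(\theta)$, the demand for product $i$ in period $t_j$ is at most $\int_{j-1}^j d_i(q_i(s))\,ds$. For $j=1$, this holds because base prices minimize demand. For $j\ge2$, it holds because $j-2+\theta\le j-1$. By (7), the cumulative demand within each type never exceeds that of $\mu$. Summing over the types shows that $S(\theta)$ is feasible.

For each type $\tau$, put

$$G_\tau=\int_0^{m-1}r(q(s))\,ds,\qquad H_\tau=\int_{m-1}^m r(q(s))\,ds.$$

Then $F=\sum_\tau(G_\tau+H_\tau)$ by (7). Averaging over $\theta$ and using (5), we get

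$$A\ge\int_0^1R(S(\theta))\,d\theta\ge\sum_\tau G_\tau,\qquad A\ge\int_0^1R(E_\tau(\theta))\,d\theta\ge kH_\tau.$$

Thus $F\le(1+K/k)A$. Since $H_\tau\le R_{\max}$, we also have $F\le A+KR_{\max}$. Lemma 3.3 gives both claims. $\square$

By Lemma 2.4, every stationary instance admits the ratio $1/2-\varepsilon$. The second bound shows that rounding loses at most one period per type, however many products there are.

## 4 Limits of approximation

This section shows that the guarantees $k/(k+1)$ and $2/T$ are sharp, and that exact solvability ends at two periods.

### 4.1 Sellers and guards

Fix an integer $B\ge2$. All base prices equal $B^2$, and we describe a price by its *discount* $x=B^2-p\in[0,B]$. There are no replenishments. A product with *height* $g>0$, *saturation* $\ell\in(0,B]$ and *cover* $c$ has the min-type demand $g\min(x/\ell,1)$ and the stock $gc$.

A *seller* is a product with cover $T$, so its stock imposes no restriction. An *$(\ell,c)$-guard* for a set $\mathcal G$ of sellers is a further product with saturation $\ell$ and cover $c$, whose price may not exceed that of any seller in $\mathcal G$. These will be the only inter-item constraints, so all $\kappa_{ij}$ vanish.

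A guard consumes least when its discount equals the largest discount in $\mathcal G$. Hence the discounts of the sellers extend to a feasible plan if and only if every guard satisfies

$$\sum_t\min\Big(\frac1\ell\max_{i\in\mathcal G}x_i^t,\ 1\Big)\le c.\tag{8}$$

We call the left-hand side the *load*. We choose the heights of the guards so small that their total stock is at most $1/B$. If $D$ is the total quantity sold by the sellers in a feasible plan, then

$$(1-1/B)\,D\le R/B^2\le D+1/B.\tag{9}$$

A stationary instance of this kind has stock depth $k$ if $T\ge k$ and all covers are at least $k$.

### 4.2 The threshold for stationary instances

An instance of Label Cover consists of a bipartite graph $(U,V,E)$ without isolated vertices and maps $\pi_e:[L]\to[L]$ for $e\in E$, where $[L]=\{1,\dots,L\}$. A labeling $a:U\cup V\to[L]$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. For every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges (Arora et al. 1998; Raz 1998).

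The reduction borrows product weights on label sets from Dinur and Safra (2005), and the counting of distinct projected labels from Feige (1998). The obstacle specific to (1) is that discounts offered in the same period share their load. We overcome it by placing different labels on different time scales.

**Theorem 4.1** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a horizon $T$ for which a $(k/(k+1)+\varepsilon)$-approximation of (1) is NP-hard. This holds for stationary instances of stock depth $k$, without replenishment and with all $\kappa_{ij}=0$. It holds when all demands are of the min type, and also when all are of the max type.*

*Proof* Fix a small rational $\delta\in(0,1)$. Choose $N$ with $(1-\delta)^N\le\delta$, put $\gamma=\delta/N$, and take the corresponding $L$. Choose an integer $B\ge(k+6)(L+1)/\delta$, and set $T=B^L$ and $\eta=1/(BT)$. All these numbers are constants.

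Given a Label Cover instance, let $\omega_u$ and $\omega_v$ be the fractions of edges incident to $u$ and $v$. For $S\subseteq[L]$, let $\rho(S)=(1-\delta)^{|S|}\delta^{L-|S|}$. We begin with the min type.

*Construction.* There are two kinds of sellers.

- The *label seller* $(u,a)$, for $u\in U$ and $a\in[L]$, has height $\omega_uB^{-a}$ and saturation $\ell_a=kB^{-a}\le1$.
- The *test seller* $(v,S)$, for $v\in V$ and $S\subseteq[L]$, has height $\omega_v\rho(S)$ and saturation $B$.

Write their total sales as $\omega_uy_{u,a}$ and $\omega_v\rho(S)z_{v,S}$. Then

$$y_{u,a}=\frac1k\sum_t\min(x_{u,a}^t,\ell_a),\qquad z_{v,S}=\frac1B\sum_tx_{v,S}^t.$$

We say that $(u,a)$ and $(v,S)$ *conflict* if $\pi_e(a)\notin S$ for some edge $e=(u,v)$. We add the following guards:

- **(G1)** an $(\eta,B^a)$-guard for each label seller $(u,a)$;
- **(G2)** a $(1,k)$-guard for $\{(u,a):a\in[L]\}$, for each $u$;
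- **(G3)** a $(1,k)$-guard for each test seller, and one for each conflicting pair.

The instance has polynomial size, is stationary, and has stock depth $k$.

*Satisfiable instances.* Let the labeling $a(\cdot)$ satisfy all edges. Give $(u,a(u))$ the discount $\ell_{a(u)}$ in the last $B^{a(u)}$ periods. If $a(v)\in S$, give $(v,S)$ its largest discount in the last $k$ periods. All other seller discounts are zero.

No two conflicting sellers are discounted. Each guard thus sees at most one discounted seller, and (8) holds. We obtain $D=1+k(1-\delta)$, so by (9)

$$\mathrm{OPT}/B^2\ge(1-\delta)^2(k+1).\tag{10}$$

*Two properties of feasible plans.* Call a test seller *on* if its discount is at least $1$ in at least $k$ periods. We claim:

**(a)** For every $u$, we have $\sum_ay_{u,a}\le1+6L/B$.

**(b)** If $(v,S)$ is on, then $z_{v,S}\le k$, and every conflicting label seller has $y_{u,a}\le(k+2)/B$. Otherwise $z_{v,S}\le k-1+k/B$.

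For (a), let $A_a=\{t:x_{u,a}^t\ge\eta\}$. By (G1), $|A_a|\le B^a$. The periods outside $A_a$ contribute at most $T\eta=1/B$ to $y_{u,a}$. The set $A_1\cup\dots\cup A_{a-1}$ has at most $2B^{a-1}$ periods, and these contribute at most $2/B$. The remaining sets $A_a\setminus(A_1\cup\dots\cup A_{a-1})$ are pairwise disjoint. By (G2), their contributions add up to at most $1$. This proves (a).

For (b), a test seller that is on exhausts all its guards in $k$ periods. It and all conflicting label sellers then have discount zero in every other period. Hence $z_{v,S}\le k$ and $y_{u,a}\le kB^{-a}\le k/B$. If the test seller is not on, at most $k-1$ of its discounts reach $1$. Its other discounts sum to at most $k$ by (G3). This proves (b).

*Instances of value at most $\gamma$.* Take any feasible plan. Call $u$ *active* if $y_{u,a}>(k+2)/B$ for some $a$, and fix such a label $a(u)$. By (a), (b) and the choice of $B$,

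$$D\le k-1+\delta+\sum_{(v,S)\text{ on}}\omega_v\rho(S)+\sum_{u\text{ active}}\omega_u.\tag{11}$$

Let $f_v$ be the fraction of edges at $v$ whose other end is active. Let $\Lambda_v$ be the set of values $\pi_e(a(u))$ on these edges, and put $n_v=|\Lambda_v|$. By (b), a test seller $(v,S)$ can be on only if $S\supseteq\Lambda_v$. The two sums in (11) are therefore together at most

$$\sum_v\omega_v\big((1-\delta)^{n_v}+f_v\big).\tag{12}$$

Label each $v$ with $n_v\ge1$ by the most frequent of these values, and label the remaining vertices without a label arbitrarily. This labeling shows that $\sum_{n_v\ge1}\omega_vf_v/n_v\le\gamma$.

The bracket in (12) equals $1$ if $n_v=0$. It is at most $1+\delta$ if $n_v\ge N$, and at most $1+Nf_v/n_v$ otherwise. Thus (12) is at most $1+\delta+N\gamma=1+2\delta$. With (9) and (11), we conclude that

$$\mathrm{OPT}/B^2\le k+4\delta.\tag{13}$$

The quotient of the bounds (13) and (10) tends to $k/(k+1)$ as $\delta\to0$. This proves the theorem for the min type.

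*The max type.* Omit (G1), and restrict the discounts of the other guards to $[0,1]$, where their demand is linear. A seller of height $g$ keeps its stock but now has discount range $[0,\ell]$ and demand

$$g\max(Bx/\ell-B+1,\ 0).$$

Here $\ell=\ell_a$ for label sellers and $\ell=1$ for test sellers. Such a seller sells at most $g$ per period, sells $g$ at $x=\ell$, and sells nothing unless $x>(1-1/B)\ell$. Define $y$ and $z$ from total sales as before. The stock depth and (8)–(10) are unchanged. It remains to verify (a) and (b), where *on* now means selling in at least $k$ periods.

Let $A_a$ be the set of periods in which $(u,a)$ sells. Each of them contributes at most

$$B^{-a}\le(1+2/B)\,x_{u,a}^t/k$$

to $y_{u,a}$. By (G2), this inequality also gives $|A_a|\le2B^a$. The periods in $A_1\cup\dots\cup A_{a-1}$ thus contribute at most $4/B$ to $y_{u,a}$. By (G2) again, the disjoint remainders contribute at most $1+2/B$ in total. This gives (a).

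A test seller that sells in $k$ periods leaves less than $k/B$ of the cover of each of its guards for the other periods. Since $k/B\le1-1/B$, it sells in no further period, so $z_{v,S}\le k$. A conflicting label seller gains at most $k/B$ in those $k$ periods and at most $2/B$ in the others. A test seller that is not on has $z_{v,S}\le k-1$. This gives (b), and (13) follows as before. $\square$

### 4.3 Three periods

**Theorem 4.2** *For every fixed $T\ge3$, problem (1) is strongly NP-hard. This holds for stationary instances with min-type demands, without replenishment and with all $\kappa_{ij}=0$.*

*Proof* Subdividing every edge of a graph twice raises its independence number by the number of edges (Poljak 1974). The new graph has an obvious proper 3-coloring. It is therefore NP-hard to compute the independence number $\alpha$ of a graph on $\nu$ vertices with a given proper coloring $c_v\in\{1,2,3\}$.

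Put $B=10T\nu$ and $\ell_c=B^{1-c}$. A vertex $v$ of color $c$ becomes a seller with height $1$ and saturation $\ell_c$, with its own $(2\ell_c/B,\,c)$-guard. For each edge with colors $c<c'$, add a $(2\ell_{c'},\,(c+c'-1)/2)$-guard for its two ends. Let $D_0=\sum_v(c_v-1)$.

Given an independent set $J$, give $v$ the discount $\ell_{c_v}$ in the last $c_v$ periods if $v\in J$, and in the last $c_v-1$ periods otherwise. The vertex guards satisfy (8). On an edge with colors $c<c'$, the two ends are discounted in $j\le j'$ periods, respectively. The load is

$$j+(j'-j)/2\le(c+c'-1)/2,$$

since at most one end lies in $J$. Hence $D=D_0+|J|$ is attainable.

Conversely, let $s_v$ be the sales of $v$ in a feasible plan, and put $J=\{v:s_v>c_v-1+2T/B\}$. A vertex $v\in J$ of color $c$ has a discount of at least $2\ell_c/B$ in $c$ periods. These exhaust its own guard, so $s_v\le c$.

Let $v'$ be a neighbor of $v$ with color $c'>c$. Since $2\ell_c/B\ge2\ell_{c'}$, the same $c$ periods put load $c$ on the edge guard. In every other period, $v'$ sells at most twice the load of that period. Thus $s_{v'}\le c+(c'-c-1)=c'-1$, and $v'\notin J$. So $J$ is independent, and $D\le D_0+\alpha+2T\nu/B$.

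By (9), the integer nearest to $\mathrm{OPT}/B^2$ is $D_0+\alpha$. All numerators and denominators in the instance can be taken polynomially bounded. $\square$

### 4.4 Time-varying demand

The ratio $2/T$ is familiar from independent sets in $T$-colored graphs (Hochbaum 1983). Guruswami et al. (2015) prove related lower bounds for partite hypergraphs. With time-varying demand, periods can play the role of colors.

**Theorem 4.3** *Fix $T\ge3$ and $\varepsilon>0$. If (1) with time-varying min-type demands has a $(2/T+\varepsilon)$-approximation, then Vertex Cover can be approximated in polynomial time within a constant factor below two.*

*Proof* By the preprocessing of Nemhauser and Trotter (1975), it suffices to treat graphs on $\nu$ vertices in which every vertex cover has at least $\nu/2$ elements.

For each vertex $v$ and period $t$, create a seller $(v,t)$ with demand $x/B$ in period $t$ and demand zero otherwise. Whenever $v,v'$ are adjacent and $t\ne t'$, add a $(1,1)$-guard for $\{(v,t),(v',t')\}$. An independent set $J$ yields $D=T|J|$, by giving each $(v,t)$ with $v\in J$ the discount $B$ in period $t$ only.

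Given a feasible plan, let $A_t=\{v:x_{v,t}^t\ge1\}$. By (8), each set $A_t\cap A_{t'}$ with $t\ne t'$ is independent. Let $J'$ be the largest of them. Inclusion–exclusion and (9) give

$$R/B^2\le\sum_t|A_t|+\frac{T\nu+1}{B}\le\nu+T^2|J'|+\frac{T\nu+1}{B}.\tag{14}$$

Run the assumed algorithm and return the vertex cover complementary to $J'$. If the graph has an independent set of size at least $(1/2-\delta)\nu$, the computed plan satisfies

$$R/B^2\ge(1+\varepsilon T/2)(1-1/B)(1-2\delta)\nu.$$

For sufficiently small $\delta$ and large $B$, depending only on $T$ and $\varepsilon$, inequality (14) forces $|J'|\ge\varepsilon\nu/T^2$. The cover is then within the factor $2(1-\varepsilon/T^2)$ of the optimum. Otherwise, every cover has more than $(1/2+\delta)\nu$ vertices, and the factor is at most $2/(1+2\delta)$. $\square$

**Remark** A constant factor below two for Vertex Cover is NP-hard under the Unique Games Conjecture (Khot and Regev 2008). A recent preprint (OpenAI 2026) states this hardness without the conjecture. Under either premise, $2/T$ is the exact threshold unless P = NP. None of our theorems depends on these two results.

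## 5 Conclusion

Inter-item constraints change the complexity of the retail portfolio problem, even when its objective is convex. Two periods remain exactly solvable, and three are strongly NP-hard. For stationary instances of stock depth $k$, the worst-case loss that efficient algorithms cannot avoid is a fraction $1/(k+1)$ of the optimal revenue, unless P = NP.

Some questions remain open. For $K\ge2$ period types and a long horizon, we have not determined the exact threshold. The clearance constraint is covered only for two periods. Finally, Algorithm 1 relies on the ellipsoid method and has not been tested numerically. Column generation for (4), followed by QCASM started from the rounded plan, would be a natural implementation.
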